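# Masked Reconstruction versus PCA: An Elementary Proof of the Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much spectral theory does it take to show that masking finds a feature that PCA cannot? Medina Moreira, Bardone and Zdeborová proved such a separation for a linear autoencoder on spiked data with heterogeneous noise. We give a short proof of their full theorem. Its only random-matrix input is the textbook bound on the extreme singular values of a standard Gaussian matrix. The failure of PCA follows from exchanging the variances of two columns of the data matrix. Recovery by masking follows from one bilinear estimate, averaged over masks. The proof also removes three hypotheses: the positive lower bound on the noise variances, their finite second moment, and the regularity condition at the upper edge of their law.

## 1 Introduction

What makes masked reconstruction succeed on data where PCA fails? Medina Moreira, Bardone and Zdeborová [1, Theorem 3.1] give a rigorous answer in a spiked Gaussian model with unequal coordinate variances. Once the ratio of samples to dimension exceeds a constant, all global minimizers of the mask-averaged linear loss correlate with the spike. For a large class of variance laws, the leading principal component is nevertheless asymptotically orthogonal to the spike at every ratio.

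Both halves of their proof require substantial tools. For bounded noise, the PCA half passes through the limiting sample spectrum, its square-root edge, the absence of outliers, and a singular-vector phase transition. The masking half combines effective-rank concentration with separate estimates for localized directions and for signal–noise cross terms. We show that these steps can be avoided.

The **main contributions** are:

- We bound the expected squared overlap of the leading *sample* eigenvector with the $k$-th *population* eigenvector by $1/k$, at every sample size. This reduces PCA failure to a short computation on the population covariance (Apps. C.1 and C.2).
- We prove masked recovery from a bilinear bound on the sampling error. Its mask average is controlled by the penalty already in the loss, so all directions are treated together (Apps. C.3–C.5).
- We obtain the theorem of [1] under weaker hypotheses and with explicit constants (Sec. 3).

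### Further related work

App. A compares the two proofs step by step and lists the ideas that we retain from [1].

**Symmetry of sample eigenvectors.** Fan, Wang, Wang and Zhu [2, Theorem 2] show that, under sign symmetry, an expected sample eigenprojector is diagonal in the population eigenbasis. The first step of our Lemma C.1 is their observation. They identify the leading diagonal entries under a closeness condition that is unavailable here. We order the entries using the classical principle that the gradient of a symmetric convex function is ordered like its argument [3, Chapter 3].

**Covariance deviation bounds.** Lemma C.3 can also be deduced, up to constants, by polarizing the matrix deviation inequality [4], and we claim no novelty for the inequality itself. We prove it directly. Writing an off-diagonal form as an average over random bipartitions is the standard decoupling device [5].

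**Masking and the covariance diagonal.** Random masks have been linked to diagonal deletion in contrastive learning [6], and to diagonal attenuation when all coordinates are reconstructed [7]. Those objectives differ from the one studied here.

## 2 The spiked model and the two objectives

**Data.** We use the Gaussian model of [1]. Fix $\beta>0$ and a law $P_\gamma$ on $(0,\infty)$ with mean one. The samples are

$$x_\mu=\sqrt{\beta/d}\,\lambda_\mu u^\star+\Gamma^{1/2}z_\mu\in\mathbb R^d,\qquad \mu=1,\dots,n,\qquad \Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_d).$$

Here $\gamma_i\sim P_\gamma$, the variables $\lambda_\mu,u_i^\star,z_{\mu i}$ are standard Gaussian, and all are independent. Put

$$e=\frac{u^\star}{\|u^\star\|},\qquad \beta_d=\frac{\beta\|u^\star\|^2}{d},\qquad \Sigma=\Gamma+\beta_d\,ee^\top,\qquad \widehat\Sigma=\frac1n\sum_\mu x_\mu x_\mu^\top .$$

Given $(u^\star,\Gamma)$, the samples are i.i.d. $\mathcal N(0,\Sigma)$.

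**Masked and unmasked reconstruction.** Fix $\rho\in(0,1)$. A mask $\chi\in\{0,1\}^d$ has independent Bernoulli$(\rho)$ entries. It splits a weight vector $w$ into a hidden part $h=\chi\odot w$ and a visible part $v=w-h$. The two linear, unregularized objectives are

$$\mathcal R_{\rm dyn}(w)=\frac1n\sum_\mu \mathbb E_\chi\big\|\chi\odot x_\mu-h\,v^\top x_\mu\big\|^2,\qquad \mathcal R_{\rm full}(w)=\frac1n\sum_\mu\big\|x_\mu-ww^\top x_\mu\big\|^2 .$$

These are the objectives of [1], divided by $n$ and with a factor $d^{-1/2}$ absorbed into $w$.

**Feature recovery.** The alignment of $w\neq0$ is $\theta(w)=|e^\top w|/\|w\|$. It is unaffected by the rescaling.

## 3 A separation under a first-moment assumption

**Theorem 3.1 (Masked recovery and PCA failure).** *Let $a\ge0$ be a lower bound on the support of $P_\gamma$, and let $\gamma_+\le\infty$ be its upper endpoint. Write $p=\rho(1-\rho)$ and $s=(1-\rho)\beta$, and set*

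$$A_{\rm suff}=\max\Big\{100,\ \frac{19200\,(1+s)}{p\,\beta^2}\Big\},\qquad \eta=\frac{a+s}{200\,(1+s)}>0 .$$

*(i) Let $d\to\infty$ with $n/d\to\alpha>A_{\rm suff}$. With probability tending to one, $\mathcal R_{\rm dyn}$ attains its infimum, and every minimizer is nonzero and has $\theta^2\ge\eta$.*

*(ii) Suppose that $\gamma_+=\infty$, or that $\gamma_+<\infty$ and $\beta\,\mathbb E_\gamma[(\gamma_+-\gamma)^{-1}]<1$. Let $d\to\infty$ with any $n=n(d)\ge1$. Then the minimizers of $\mathcal R_{\rm full}$, which are the leading unit eigenvectors of $\widehat\Sigma$, have $\theta^2\to0$ in probability.*

**Relation to the original statement.** This contains [1, Theorem 3.1], which additionally assumes $a>0$ and $\mathbb E_\gamma\gamma^2<\infty$. For part (ii), that theorem also takes $n/d\to\alpha\in(0,\infty)$ and, for bounded noise, assumes $\mathbb E_\gamma[\gamma^2(\gamma_+-\gamma)^{-2}]=\infty$. As in [1], our constants depend only on $(a,\beta,\rho)$.

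**Why does PCA fail?** Let $q_1,q_2,\dots$ be the eigenvectors of $\Sigma$, in decreasing order of eigenvalue. The leading sample eigenvector $r$ satisfies

$$\mathbb E\big[(e^\top r)^2\,\big|\,u^\star,\Gamma\big]\le\sum_k\frac{(e^\top q_k)^2}{k}.$$

So sample PCA can see the spike only if one of the first few population eigenvectors does. Under either hypothesis of (ii), none does.

**Why does masking recover?** The masked loss is a quartic penalty $T(w)$ minus twice a quadratic reward. In units of $\sqrt{T(w)}$, the population reward is $O(\theta(w))$, and it is bounded below at the spike. In the same units, its sampling error is uniformly $O(\alpha^{-1/2})$. Hence a poorly aligned vector cannot compete with a suitable multiple of the spike. App. C gives the complete proof.

## 4 Discussion

The separation needs no description of the limiting sample spectrum. PCA fails because of the population covariance, so no sample size repairs it. Masking succeeds because its penalty absorbs the large variances, and the remaining sampling error depends on the noise only through its trace. Like [1], we do not locate the sharp recovery threshold or analyze a training algorithm. The replica predictions of [1] for finitely many masks are outside our scope.

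## References

[1] J. Medina Moreira, L. Bardone, L. Zdeborová. The hidden advantage of mask resampling: a theory of masked autoencoders. arXiv:2610.01578, 2026.

[2] J. Fan, D. Wang, K. Wang, Z. Zhu. Distributed estimation of principal eigenspaces. *Ann. Statist.* 47, 2019. arXiv:1702.06488.

[3] A. W. Marshall, I. Olkin, B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer, 2011.

[4] C. Liaw, A. Mehrabian, Y. Plan, R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*. Springer, 2017.

[5] J. Bourgain, L. Tzafriri. Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.* 57, 1987.

[6] W. Ji, Z. Deng, R. Nakada, J. Zou, L. Zhang. The power of contrast for feature learning: a theoretical analysis. *J. Mach. Learn. Res.* 24, 2023.

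[7] Q. Sun. Diagonal attenuation: a finite-sample correction for PCA. arXiv:2609.05796, 2026.

[8] J. W. Silverstein, S.-I. Choi. Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.* 54, 1995.

[9] Z. D. Bai, J. W. Silverstein. No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices. *Ann. Probab.* 26, 1998.

[10] F. Benaych-Georges, R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.* 111, 2012.

[11] Z. D. Bai, Y. Q. Yin. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Ann. Probab.* 21, 1993.

[12] V. Koltchinskii, K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* 23, 2017.

[13] K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. I. North-Holland, 2001.

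[14] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*. Cambridge University Press, 2012. arXiv:1011.3027.

## A Detailed comparison with the original proof

**What is replaced.**

| Step | In [1, App. E] | Here |
|---|---|---|
| PCA, bounded noise | Stieltjes transform and edge analysis [8], exclusion of outliers [9], singular-vector transition [10] | A column exchange and Cauchy–Schwarz |
| Population reward | Localization lemma with three cases | The inequality $c^2-(c-t)^2\le2ct$ |
| Sampling error | Wishart edge limits [11], effective-rank concentration [12] on a grid of preconditioners | A telescoping sum and Fact B.1 |
| Localized directions | Weighted chi-square bounds for all rows, then a case split | No separate step |
| Signal–noise cross terms | Decomposition of $\widehat\Sigma$ and Frobenius bounds | No separate step |

**What is retained.** From [1] we take the plan for masked recovery: average exactly over masks, measure errors relative to the penalty, compare with the spike, and get attainment by staying away from the coordinate axes. Dyadic variance scales also appear there. Our treatment of PCA for unbounded noise is a population version of their argument. No result of [1] is assumed.

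## B Notation and standard facts

For matrices, $\|\cdot\|$ is the operator norm and $\operatorname{off}(M)=M-\operatorname{diag}(M)$. We write $\|v\|_\Sigma^2=v^\top\Sigma v$. The eigenvalues of $\Sigma$ are $\ell_1\ge\dots\ge\ell_d>0$, with orthonormal eigenvectors $q_1,\dots,q_d$. Limits of random variables are in probability as $d\to\infty$. We will use

$$\beta_d\to\beta,\qquad e^\top\Gamma e\to1,\qquad \frac{\operatorname{tr}\Sigma}{d}\to1,\qquad \max_i e_i^2\to0,\qquad \frac{\ell_1}{d}\to0. \tag{B.1}$$

The first three limits follow from the law of large numbers. For the last two, note that i.i.d. integrable $\xi_i\ge0$ satisfy, for every $t>0$,

$$\Pr\big(\max_{i\le d}\xi_i>td\big)\le t^{-1}\,\mathbb E\big[\xi_1\mathbf 1\{\xi_1>td\}\big]\to0 .$$

Apply this to $(u_i^\star)^2$ and to $\gamma_i$, and use $\ell_1\le\max_i\gamma_i+\beta_d$.

**Fact B.1** ([13, Theorem II.13]; [14, Corollary 5.35]). *Let $G$ be an $n\times k$ matrix with independent $\mathcal N(0,1)$ entries, where $k\le n$, and let $t\ge0$. With probability at least $1-2\exp(-t^2/2)$, all singular values of $G$ lie within $\sqrt k+t$ of $\sqrt n$.*

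## C Proof of the separation

### C.1 From sample PCA to population PCA

Let $X$ be the $n\times d$ matrix with rows $x_\mu^\top$. The top eigenvalue of $\widehat\Sigma=X^\top X/n$ is almost surely positive and simple. Indeed, $X$ has a density, and the discriminant of the characteristic polynomial of its smaller Gram matrix is a nonzero polynomial in $X$. Let $r$ be the leading unit eigenvector, defined up to sign.

For $Q\ge0$ and a unit vector $w$,

$$\mathcal R_{\rm full}(\sqrt Q\,w)=\operatorname{tr}\widehat\Sigma+(Q^2-2Q)\,w^\top\widehat\Sigma w .$$

The minimizers of $\mathcal R_{\rm full}$ are therefore exactly $\pm r$.

**Lemma C.1 (Ordered overlaps).** *Let the rows of $X$ be $n\ge1$ independent $\mathcal N(0,\Sigma)$ vectors, with $\Sigma\succ0$ deterministic. For every deterministic vector $e$,*

$$\mathbb E\,(e^\top r)^2\le\sum_{k=1}^d\frac{(e^\top q_k)^2}{k}.$$

*Proof.* Work in the basis $(q_k)$. The columns of $X$ are then $\sqrt{\ell_k}\,g_k$, with $g_k$ i.i.d. $\mathcal N(0,I_n)$. Negating column $j$ preserves the law of $X$ and negates $r_jr_k$ for $k\ne j$. Hence $\mathbb E\,r_jr_k=0$ for $j\neq k$, and

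$$\mathbb E\,(e^\top r)^2=\sum_k\pi_k\,(e^\top q_k)^2,\qquad \pi_k=\mathbb E\,r_k^2 .$$

Since $\sum_k\pi_k=1$, it suffices to prove $\pi_j\ge\pi_k$ for $j<k$, which gives $\pi_k\le1/k$.

If $\ell_j=\ell_k$, then $\pi_j=\pi_k$ by symmetry. Otherwise let $B$ be the diagonal matrix with $B_{jj}=\sqrt{\ell_k/\ell_j}$, $B_{kk}=\sqrt{\ell_j/\ell_k}$, and all other diagonal entries equal to one. Exchanging columns $j$ and $k$ of $XB$ gives a matrix with the law of $X$. So $\|XB\|$ and $\|X\|$ have the same law.

Let $y$ be the leading left singular vector of $X$, so that $X^\top y=\|X\|\,r$. Then $\|XB\|\ge\|BX^\top y\|=\|X\|\,\|Br\|$. By concavity of the logarithm,

$$\log\|XB\|^2-\log\|X\|^2\ \ge\ \log\sum_i r_i^2B_{ii}^2\ \ge\ \sum_i r_i^2\log B_{ii}^2\ =\ (r_k^2-r_j^2)\log\frac{\ell_j}{\ell_k}.$$

Both terms on the left are integrable, because $\log|X_{11}|\le\log\|X\|\le\|X\|$. Taking expectations gives $0\ge(\pi_k-\pi_j)\log(\ell_j/\ell_k)$, so $\pi_j\ge\pi_k$. ∎

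### C.2 PCA failure for unbounded and bounded noise

*Proof of Theorem 3.1(ii).* We first show that $(e^\top q_k)^2\to0$ for each fixed $k$. Let $\gamma_{(k)}$ be the $k$-th largest variance. Since $\Sigma\succeq\Gamma$, the min–max principle gives $\ell_k\ge\gamma_{(k)}$. Since the variances are i.i.d., $\gamma_{(k)}\to\gamma_+$.

If $\gamma_+=\infty$, then $(e^\top q_k)^2\le e^\top\Sigma e/\ell_k\to0$, because $e^\top\Sigma e\to1+\beta$.

If $\gamma_+<\infty$, the hypothesis implies $\gamma_i<\gamma_+$ almost surely. By the law of large numbers,

$$b_d:=\beta_d\sum_i\frac{e_i^2}{\gamma_+-\gamma_i}=\frac\beta d\sum_i\frac{(u_i^\star)^2}{\gamma_+-\gamma_i}\ \longrightarrow\ \beta\,\mathbb E_\gamma\frac1{\gamma_+-\gamma}<1 .$$

Cauchy–Schwarz gives

$$\beta_d(e^\top q_k)^2\le b_d\;q_k^\top(\gamma_+I-\Gamma)q_k=b_d\big[\gamma_+-\ell_k+\beta_d(e^\top q_k)^2\big].$$

Thus $(1-b_d)\,\beta_d\,(e^\top q_k)^2\le b_d\,(\gamma_+-\gamma_{(k)})\to0$, which proves the claim.

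Now apply Lemma C.1 conditionally on $(u^\star,\Gamma)$. Since $\sum_k(e^\top q_k)^2=1$, for every fixed $J$ we have

$$\mathbb E\,\theta(r)^2\le\sum_{k\le J}\mathbb E\,(e^\top q_k)^2+\frac1J\ \longrightarrow\ \frac1J$$

by bounded convergence. As $J$ is arbitrary, $\mathbb E\,\theta(r)^2\to0$. ∎

### C.3 The mask-averaged loss and its population bounds

Since $\mathbb E_\chi[(1-\chi_i)\chi_j]=p\,\mathbf 1\{i\ne j\}$, every matrix $M$ satisfies

$$\mathbb E_\chi[v^\top Mh]=p\;w^\top\operatorname{off}(M)\,w. \tag{C.1}$$

Expanding the square in $\mathcal R_{\rm dyn}$, we must therefore minimize

$$F(w):=\frac{\mathcal R_{\rm dyn}(w)-\mathcal R_{\rm dyn}(0)}p=\frac1p\,\mathbb E_\chi\big[\|h\|^2\,v^\top\widehat\Sigma v\big]-2\,w^\top\operatorname{off}(\widehat\Sigma)\,w. \tag{C.2}$$

Replacing $\widehat\Sigma$ by $\Sigma$ gives $T_\rho-2C$, where the penalty and the reward are

$$T_\rho(w)=\frac1p\,\mathbb E_\chi\big[\|h\|^2\|v\|_\Sigma^2\big],\qquad C(w)=\beta_d\Big[(e^\top w)^2-\sum_ie_i^2w_i^2\Big].$$

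Put $c=e^\top w$ and $c_k=\sum_{i\ne k}e_iw_i$. Write $\|h\|^2=\sum_k\chi_kw_k^2$ and, in the $k$-th term, condition on $\chi_k=1$. Then $v^\top\Gamma v$ has mean $(1-\rho)\sum_{i\ne k}\gamma_iw_i^2$, while $e^\top v$ has mean $(1-\rho)c_k$ and variance $p\sum_{i\ne k}e_i^2w_i^2$. Hence

$$T_\rho(w)=\sum_kw_k^2\Big[\sum_{i\ne k}(\gamma_i+\rho\beta_de_i^2)\,w_i^2+(1-\rho)\beta_d\,c_k^2\Big]. \tag{C.3}$$

In particular, $T_\rho>0$ away from the coordinate axes. Both $C$ and $\sqrt{T_\rho}$ are homogeneous of degree two.

**Lemma C.2 (Population bounds).** *Let $L_d=2\beta_d/\sqrt{a+(1-\rho)\beta_d}$ and $\tau=\beta/\sqrt{1+s}$. Then:*

*(a) $C(w)\le L_d\,\theta(w)\sqrt{T_\rho(w)}$ for all $w\ne0$;*

*(b) $C(e)/\sqrt{T_\rho(e)}\ge\tau-o_{\mathbb P}(1)$;*

*(c) $T_{1/2}(w)\le T_\rho(w)/(2p)$ for all $w$.*

*Proof.* (a) For each $k$ we have $C(w)/\beta_d\le c^2-(c-c_k)^2\le2|c|\,|c_k|$. Also $c_k^2\le\sum_{i\ne k}w_i^2$ by Cauchy–Schwarz. Using (C.3), we get

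$$C(w)\le2\beta_d\,\theta(w)\,\|w\|\min_k|c_k|,\qquad T_\rho(w)\ge\big(a+(1-\rho)\beta_d\big)\,\|w\|^2\min_kc_k^2 .$$

Together these give (a).

(b) At $w=e$ we have $0\le c_k\le1$. By (B.1), $\sum_ie_i^4\le\max_ie_i^2\to0$. Thus $C(e)\to\beta$, and

$$T_\rho(e)\le e^\top\Gamma e+\rho\beta_d\sum_ie_i^4+(1-\rho)\beta_d\to1+s .$$

(c) The right side of (C.3) is affine in $\rho$, with values $T_0,T_1\ge0$ at $\rho=0,1$. So $T_\rho=(1-\rho)T_0+\rho T_1\ge p\,(T_0+T_1)=2p\,T_{1/2}$. ∎

### C.4 A bilinear bound on the sampling error

**Lemma C.3 (Sampling error).** *Let $\widehat\Sigma$ be formed from $n\ge100d$ independent $\mathcal N(0,\Sigma)$ vectors, with $\Sigma\succ0$ deterministic. Put $m=\lfloor\operatorname{tr}\Sigma/\ell_1\rfloor$ and $\varepsilon=\sqrt{150\operatorname{tr}\Sigma/n}$. With probability at least $1-6\exp(-m/2)$, we have $\frac12\Sigma\preceq\widehat\Sigma\preceq\frac32\Sigma$ and*

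$$|v^\top(\widehat\Sigma-\Sigma)h|\le\varepsilon\big(\|v\|_\Sigma\|h\|+\|v\|\,\|h\|_\Sigma\big)\qquad\text{for all }v,h\in\mathbb R^d. \tag{C.4}$$

*Proof.* Work in the basis $(q_k)$. Then $\widehat\Sigma-\Sigma=\Sigma^{1/2}W\Sigma^{1/2}$, where $W=G^\top G/n-I$ and $G$ is an $n\times d$ standard Gaussian matrix. Let $W_k$ be the upper-left $k\times k$ block of $W$. Fact B.1 with $t=\sqrt k$ gives

$$\|W_k\|\le4\sqrt{k/n}+4k/n\le5\sqrt{k/n}\qquad\text{for all }m\le k\le d,$$

except with probability $\sum_{k\ge m}2\exp(-k/2)\le6\exp(-m/2)$. Assume that these bounds hold. The case $k=d$ gives $\|W\|\le\frac12$, which is the first assertion. Since $\|W_k\|\le\|W_m\|$ for $k<m$, we have $\|W_k\|^2\le25(k+m)/n$ for every $k$.

For $j\ge0$, let $P_j$ project onto the coordinates with $\ell_k>2^{-j}\ell_1$, and let $k_j$ be its rank. Thus $P_0=0$, and $P_j=I$ for large $j$. With $Q_j=P_j-P_{j-1}$, telescoping gives

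$$W=\sum_{j\ge1}\big(P_jWP_j-P_{j-1}WP_{j-1}\big)=\sum_{j\ge1}\big(P_jWQ_j+Q_jWP_{j-1}\big).$$

The matrices $P_jWQ_j$ and $Q_jWP_{j-1}$ have norm at most $\|W_{k_j}\|$. On the range of $Q_j$ we have $\Sigma\preceq2^{1-j}\ell_1I$. Setting $\varepsilon_j=(2^{1-j}\ell_1)^{1/2}\|W_{k_j}\|$, we obtain

$$|v^\top(\widehat\Sigma-\Sigma)h|\le\sum_{j\ge1}\varepsilon_j\big(\|v\|_\Sigma\|Q_jh\|+\|Q_jv\|\,\|h\|_\Sigma\big).$$

The $Q_j$ have orthogonal ranges, so (C.4) follows from Cauchy–Schwarz if $\sum_j\varepsilon_j^2\le\varepsilon^2$. Summing a geometric series for each $k$,

$$\sum_{j\ge1}2^{-j}\ell_1k_j=\sum_k\ \sum_{j:\,2^{-j}\ell_1<\ell_k}2^{-j}\ell_1\le2\operatorname{tr}\Sigma .$$

Therefore

$$\sum_{j\ge1}\varepsilon_j^2\le\frac{50}n\sum_{j\ge1}2^{-j}\ell_1(k_j+m)\le\frac{50}n\big(2\operatorname{tr}\Sigma+m\ell_1\big)\le\varepsilon^2 .\qquad∎$$

### C.5 Recovery and existence of minimizers

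*Proof of Theorem 3.1(i).* Write $T=T_\rho$. By (B.1), $m\to\infty$, and $n\ge100d$ for large $d$. Applying Lemma C.3 conditionally on $(u^\star,\Gamma)$, its conclusions hold with probability tending to one. We work on this event, intersected below with finitely many others of probability tending to one.

**Averaging the bilinear bound.** Let $\mathbb E_{1/2}$ denote the average over masks of ratio $\frac12$, for which $(v,h)$ and $(h,v)$ have the same law. By (C.1) at this ratio, (C.4), Jensen's inequality and Lemma C.2(c), every $w$ satisfies

$$\begin{aligned}|w^\top\operatorname{off}(\widehat\Sigma-\Sigma)w|&=4\,\big|\mathbb E_{1/2}[v^\top(\widehat\Sigma-\Sigma)h]\big|\le8\varepsilon\,\mathbb E_{1/2}\big[\|v\|_\Sigma\|h\|\big]\\&\le4\varepsilon\sqrt{T_{1/2}(w)}\le\sqrt{8\varepsilon^2/p}\,\sqrt{T(w)} .\end{aligned}$$

Since $\alpha>A_{\rm suff}$, we have $8\varepsilon^2/p\to1200/(p\alpha)<\tau^2/16$. So we may bound the last expression by $\frac\tau4\sqrt{T(w)}$. Inserting this and $\frac12\Sigma\preceq\widehat\Sigma\preceq\frac32\Sigma$ into (C.2) gives, on all of $\mathbb R^d$,

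$$\tfrac12T-2C-\tfrac\tau2\sqrt T\ \le\ F\ \le\ \tfrac32T-2C+\tfrac\tau2\sqrt T . \tag{C.5}$$

Consider the closed set $\mathcal S=\{w:F(w)\le-\tau^2/3\}$, which excludes $0$. It suffices to show that $\mathcal S$ is nonempty and bounded, and that $\theta^2\ge\eta$ on $\mathcal S$.

**The set is nonempty.** Choose a multiple $w_0$ of $e$ with $\sqrt{T(w_0)}=\tau/2$. By Lemma C.2(b) and (C.5),

$$F(w_0)\le\tfrac38\tau^2-\tau^2+\tfrac14\tau^2+o_{\mathbb P}(1)=-\tfrac38\tau^2+o_{\mathbb P}(1).$$

So $w_0\in\mathcal S$ with probability tending to one.

**Its elements are aligned.** For $w\in\mathcal S$, Lemma C.2(a) and (C.5) give

$$-\frac{\tau^2}3\ \ge\ \frac12T(w)-2\Big(L_d\,\theta(w)+\frac\tau4\Big)\sqrt{T(w)}\ \ge\ -2\Big(L_d\,\theta(w)+\frac\tau4\Big)^2. \tag{C.6}$$

Hence $L_d\,\theta(w)\ge(1/\sqrt6-1/4)\,\tau>\tau/7$. Uniformly over $\mathcal S$,

$$\theta(w)^2\ge\frac{\tau^2}{49L_d^2}\ \longrightarrow\ \frac{a+s}{196\,(1+s)}>\eta .$$

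**The set is bounded.** We have placed $\mathcal S$ in the closed cone $\{w:(e^\top w)^2\ge\eta\|w\|^2\}$. By (B.1) we may assume $\max_ie_i^2<\eta$, so this cone contains no coordinate vector. Thus $T$ has a positive minimum $\kappa$ over the unit vectors of the cone, and $T(w)\ge\kappa\|w\|^4$ on $\mathcal S$. The first inequality in (C.6) gives $\sqrt T\le4L_d+\tau$ on $\mathcal S$. So $\mathcal S$ is bounded.

The polynomial $F$ therefore attains its global minimum, and all its minimizers lie in $\mathcal S$. ∎

### C.6 Constants and examples

**Comparison of the constants.** Our $\eta$ exceeds the value $a/[512(1+s)]$ obtained in [1]. When $a>0$, (C.3) also gives $T_{1/2}\le(1+\beta_d/a)\,T_\rho$. Using this in place of Lemma C.2(c) replaces $1/p$ by $2(1+\beta/a)$ in $A_{\rm suff}$. The resulting bound stays finite as $\rho$ tends to $0$ or $1$. Its order is at most $1+(1+\beta)(1+s)/(a\beta^2)$, the order obtained in [1].

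**An unbounded example.** The law $\Pr(\gamma>t)=(1+t)^{-2}$, $t\geq 0$, has mean one, infinite second moment, and support reaching zero. Theorem 3.1 gives the separation for every $\beta>0$ and $\rho\in(0,1)$.

**A bounded example.** The density $\frac3{64}(4-\gamma)^2$ on $(0,4)$ has mean one and $\mathbb E_\gamma[\gamma^2(4-\gamma)^{-2}]=1$, so it violates the edge condition of [1]. Since $\mathbb E_\gamma[(4-\gamma)^{-1}]=3/8$, Theorem 3.1 gives the separation for every $\beta<8/3$.
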